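# Reinforcement Learning as Evolution in a Finite Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Börgers and Sarin showed that Cross' learning model and a model of biological evolution share a continuous time limit, but differ in the long run. We ask when learning and evolution coincide exactly. A finite population *represents* a learning rule if, after every history, it is a random sample from the learner's mixed strategy, with a fixed size distribution of finite mean. The two then generate the same distribution of infinite plays in every game. We consider rules with finitely many payoffs whose updating maps are smooth and non-degenerate at the boundary. We prove that such a rule has a representation if and only if its updates contract relative entropy by a uniform factor below one. If a contracting rule is slowed down by a factor $\theta$, the smallest mean population size is of order $1/\theta$. Cross' rule with smallest payoff $\delta>0$ has an explicit representation of mean size $1/\delta$, and this is minimal. Up to a transformation of payoffs, it is the only rule represented by a population in which strategies are inherited and reproduction depends on payoffs alone.

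*Journal of Economic Literature* Classification Numbers: C72, C73, D83.

Keywords: Games, Reinforcement Learning, Finite Populations, Relative Entropy.

## 1 Introduction

Economists often apply models of biological evolution to players who learn rather than reproduce. One defence of this practice is that a single mind holds a population of competing ideas, among which experience selects. Börgers and Sarin [4] gave this defence a formal basis. They proved that Cross' [8] version of Bush and Mosteller's [5] learning theory, and a model of selection in an infinite population, both approach the replicator dynamics when adjustment is slow.

They also found that the agreement is confined to finite time intervals. In Matching Pennies the learners end at pure strategies, the replicator dynamics cycles, and the discrete time biological process spirals outwards. Their paper closes by asking about the long run in discrete time, and about the extent to which its results depend on the functional form of the learning rule.

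We show here that the analogy can be an identity, valid for all time and at every speed of learning, provided that the population is finite. We also determine the functional forms for which this is so.

Our biological model is a finite version of Estes' [10] stimulus sampling. Each individual is programmed with a pure strategy. In each round one randomly chosen individual plays on behalf of the population, and a new generation is formed in response to the outcome. The population represents a learner if, given any history of play, it is a random sample from her mixed strategy, with a size distribution that is always the same. No opponent and no experimenter can then tell the two apart.

We begin with Cross' rule. If its smallest payoff is $\delta>0$, it is represented by a simple population of mean size $1/\delta$, in which the individual who plays leaves offspring and others die at random. No smaller population reproduces the learner's behaviour. Moreover, if strategies are inherited and reproduction depends only on payoffs, the rule must be Cross' rule for some transformation of payoffs.

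The main result allows nonlinear rules, and arbitrary frequency dependent reproduction. We assume that there are finitely many payoffs and that the updating maps are smooth and non-degenerate at the boundary. A representation then exists if and only if the updates contract relative entropy by a uniform factor below one. Necessity is easy to understand. Every round uses up one individual, and a population which is a sample can replace this loss only if the learner forgets. Sufficiency is the hard part. It requires that a sample from one unknown distribution be turned, without any error, into a sample from another which is on average larger. For nonlinear rules we prove that a suitable mechanism of reproduction exists, but we do not claim that it is simple.

The results explain the long run discrepancy in [4]: absorption of the learner is fixation in a finite population. They also bear on the negative payoffs studied there. With two strategies, deterrence is mutation. With three or more, the rules proposed in [4] cannot be reproduced by any population which starts as a finite sample.

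The closest earlier work, besides [4], is that of Estes and Suppes [11], who derive linear learning models from stimulus sampling as the number of stimuli tends to infinity. Norman [19] studies finite state models, distance diminishing models and slow learning. Approximations of learning or of finite populations by differential equations are developed further in [1], [13] and [22]. Börgers, Morales and Sarin [3] characterise learning rules by their performance, and relate these rules to replicator dynamics.

Several of our techniques have precedents. A representation is an intertwining in the sense of Rogers and Pitman [21]. The construction for Cross' rule is in the spirit of the particle representations of Donnelly and Kurtz [9], and of the decomposition of long memory processes in [7]. Exact transformation of samples is the Bernoulli factory problem of Keane and O'Brien [14] and Nacu and Peres [18]. Koskela, Łatuszyński and Spanò [15] use such factories to model frequency dependent selection, and stress that the number of inputs must be independent of their values. Comparisons of large samples of fixed size, for finitely many states, are governed by Rényi divergences ([17], [12]). Li and Liu [16] obtain a relative entropy criterion under sequential sampling. In our problem the sample size is random but may not depend on the sample, and the state ranges over a closed simplex.

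Section 2 defines representations, and Section 3 treats Cross' rule. Section 4 states the main result and reduces it to a proposition about sampling, which Section 5 proves. Section 6 considers long run behaviour, and Section 7 negative payoffs and belief based learning. Section 8 lists open questions.

## 2 The Biological Model

A player has $d\ge2$ pure strategies and receives payoffs from a finite set. We write $\Delta$ for the simplex of mixed strategies, $\Delta^\circ$ for its interior and $e_j$ for its vertices. For $z\in\mathbb C^d$ we write $s(z)=\sum_jz_j$ and $z^x=\prod_jz_j^{x_j}$, and $|z|$ is the Euclidean norm. For non-negative vectors or numbers let
$$D(q\|p)=\sum_j\big(q_j\log(q_j/p_j)-q_j+p_j\big).$$
On $\Delta$ this is relative entropy. It is jointly convex, it satisfies $D(q\|p)\ge|q-p|^2/2$, and it cannot increase when the same random transformation is applied to both distributions.

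An *experience* $\omega=(j,u)$ consists of the strategy played and the payoff received. A *learning rule* is a family of maps $F_\omega:\Delta\to\Delta$. In round $n$ the learner draws her strategy from her state $P(n)$. After experience $\omega$ she moves to $P(n+1)=F_\omega(P(n))$.

A *population* is a non-zero vector $x$ of non-negative integers, where $x_j$ counts the individuals programmed with $j$. A *population model* consists of a distribution $w$ on $\{1,2,\dots\}$ with finite mean $m$, and of transition probabilities $Q_\omega(x,x')$. In each round a uniformly chosen individual plays her strategy. After experience $\omega$ the next generation is drawn from $Q_\omega(x,\cdot)$.

A *$(w,p)$-sample* is a population whose size has distribution $w$ and whose members are independent draws from $p$. The counterpart of a learner with initial state $p$ is a population which starts as a $(w,p)$-sample.

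**Definition.** The model *represents* the rule if the following holds for all $p\in\Delta$ and all $\omega=(j,u)$ with $p_j>0$. If the current generation is a $(w,p)$-sample then, conditional on $\omega$, the next generation is a $(w,F_\omega(p))$-sample.

In Section 4 of [4] the mixed strategy equals the composition of a continuum of stimuli. The definition replaces the continuum by a sample from it. Since $w$ does not depend on $p$, the size of the population cannot serve as a second memory.

We write $X(n)$ for the population in round $n$ and $N(n)$ for its size.

**Proposition 1** *In any finite game, replace any of the learners by independent populations which represent them. The distribution of the infinite sequence of strategies and payoffs is unchanged. Moreover, in every round and given any history,*
$$E\,\big|X(n)/N(n)-P(n)\big|^2\le\sum_{i\ge1}w(i)/i .$$

**Proof:** Suppose that, given the history, the populations are independent samples from the states of the corresponding learners. Then the next strategy profile has the same distribution as under learning. Conditioning on that profile conditions each population only on its own experience, so the supposition holds again in the next round. The inequality follows from the variance of a multinomial distribution. Q.E.D.

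**Proposition 2** *If a model of mean size $m$ represents a rule, then for all $\omega$ and all $p,q\in\Delta^\circ$,*
$$m\,D(F_\omega(q)\|F_\omega(p))\le(m-1)\,D(q\|p).$$

**Proof:** The relative entropy between two samples with the same size distribution is the mean size times that of one draw. Conditional on the strategy of the individual who plays, the others are a sample of mean size $m-1$. The next generation arises from them by a random transformation which depends on $\omega$ but not on the state. Q.E.D.

## 3 Cross' Learning Model

Suppose that all payoffs lie in $[\delta,1]$, where $0<\delta<1$. Cross' rule is
$$F_{(j,u)}(p)=(1-u)p+ue_j .$$

Let $w$ be the distribution of $\sum_{i\ge0}B_i$, where the $B_i$ are independent Bernoulli variables with means $(1-\delta)^i$. If $N'$ has distribution $w$ and $R$ is binomial $(N',\delta)$, then $N=1+N'-R$ also has distribution $w$. The conditional distribution of $R$ given $N=n$ is
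$$b(r\mid n)=\frac{w(n-1+r)}{w(n)}\binom{n-1+r}{r}\delta^r(1-\delta)^{n-1}.$$

A population of size $n$ evolves as follows. The individual who has played, with payoff $u$, dies and leaves $r$ offspring with probability $b(r\mid n)$. In addition, each other individual is displaced by a further offspring of hers, independently with probability $(u-\delta)/(1-\delta)$. Offspring inherit her strategy. Their expected number is $u/\delta$, so fitness is proportional to payoff.

**Proposition 3** *This model represents Cross' rule. Its mean size is $1/\delta$, and $E(1/N)\le2\delta$. If $\delta$ is one of the payoffs, no population model of smaller mean size reproduces the learner's distribution of play in all games and from all initial states, whether or not it is a representation.*

**Proof:** If the current size has distribution $w$, the new size $N'$ and the number $R$ have the joint distribution described above. They are independent of all strategies. Arrange the new generation in random order. Given $N'$, each member is independently an offspring with probability
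$$\delta+(1-\delta)\frac{u-\delta}{1-\delta}=u,$$
and is otherwise a survivor. Survivors are independent draws from $p$. This proves the representation.

For the bound on $E(1/N)$ we use only that $N$ and $N'$ have the same distribution, and that $N-1$ is at least a binomial $(N',1-\delta)$ variable. Iterating the resulting inequality for generating functions gives
$$Et^{N-1}\le\prod_{i\ge1}\big(1-(1-\delta)^i(1-t)\big)\le e^{-(1-t)(1-\delta)/\delta}.$$
Integration over $t\in[0,1]$ yields
$$E(1/N)\le\min\{1,\delta/(1-\delta)\}\le2\delta.\tag{1}$$

For minimality, let the payoff always be $\delta$. Compare the initial states $p=(1-\varepsilon)e_1+\varepsilon e_2$ and $q=(1-2\varepsilon)e_1+2\varepsilon e_2$. If a population of mean size $m$ reproduces play, the relative entropy between the two distributions of the first $n$ choices is at most $mD(q\|p)$.

By the chain rule, this entropy is the expected sum of the divergences between the two learners' states along the history. As $\varepsilon\to0$, strategy 1 is played throughout with probability tending to one. On that history the divergence after $i$ rounds is $((1-\delta)^i+o(1))D(q\|p)$. Hence $m\ge\sum_{i<n}(1-\delta)^i$ for every $n$. Q.E.D.

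Call a model *Darwinian* if it has two properties. First, every member of the new generation carries the strategy of a parent in the old one, a survivor being her own parent. Second, given the old size, the identity of the player and her payoff, the new size and the assignment of parents are independent of all strategies.

**Proposition 4** *A rule has a Darwinian representation if and only if there are numbers $\gamma(u)\in(0,1]$ such that $F_{(j,u)}(p)=(1-\gamma(u))p+\gamma(u)e_j$ whenever $p_j>0$.*

**Proof:** Sufficiency is Proposition 3 with $\gamma(u)$ in place of $u$. For necessity, choose a member of the new generation at random. The probability $\gamma(u)$ that her parent is the player depends on neither $j$ nor $p$. Any other parent is an independent draw from $p$. This gives the formula, and Proposition 2 excludes $\gamma(u)=0$. Q.E.D.

Thus Darwinian selection leads to Cross' rule, whose expected motion is the replicator dynamics for the payoffs $\gamma(u)$. It can be compared with the characterisations by performance in [3].

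## 4 General Learning Rules

Call a map $F:\Delta\to\Delta$ *regular* if there are a set $J$ of strategies, and infinitely differentiable functions $g_k$ which are strictly positive on all of $\Delta$, such that
$$F_k(p)=p_kg_k(p)\quad(k\in J),\qquad F_k(p)=g_k(p)\quad(k\notin J).$$
Strategies in $J$ stay absent if they are absent, and the others always receive positive probability. Define
$$\eta(F)=\sup\Big\{\frac{D(F(q)\|F(p))}{D(q\|p)}:\ p,q\in\Delta^\circ,\ p\ne q\Big\}.$$

Fix $q$ and $k\in J$, and let $p_k$ tend to zero while the other coordinates of $p$ stay bounded away from zero. The numerator is $F_k(q)\log(1/p_k)+O(1)$ and the denominator is $q_k\log(1/p_k)+O(1)$. Therefore
$$F_k(q)\le\eta(F)\,q_k\qquad(k\in J,\ q\in\Delta).\tag{2}$$
In particular, $\eta(F)<1$ implies that some strategy is not in $J$.

A rule is *regular* if every $F_\omega$ is, where $J$ may depend on $\omega$. We then put $\eta=\max_\omega\eta(F_\omega)$. A rule is *non-innovative* if the $k$-th coordinate of $F_{(j,u)}(p)$ vanishes whenever $k\ne j$ and $p_k=0$. As in [4], the rule *slowed down by* $\theta\in(0,1]$ is $F^\theta_\omega(p)=(1-\theta)p+\theta F_\omega(p)$.

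**Theorem** *Consider a regular learning rule with finitely many payoffs.*

*(i) It has a representation if and only if $\eta<1$. Every representation has mean size at least $1/(1-\eta)$.*

*(ii) If $\eta<1$, there are $c,C>0$ such that the following holds for every $\theta\in(0,1]$. Every representation of the slowed rule has mean size at least $c/\theta$. There is one with mean size at most $C/\theta$ and with $E(1/N)\le2\theta$, in which the size is a Markov chain whose transitions depend on neither strategies nor payoffs.*

*(iii) If the rule is non-innovative, its representations involve no mutation: almost surely, a strategy absent from one generation is absent from the next.*

The proof rests on a result about sampling. A *sampler* is a procedure with two stages. It first draws a random *plan*, which specifies a number $N$. It then observes $N$ independent draws from an unknown $p\in\Delta$ and produces a random output. Its *cost* is $EN$. The plan is independent of the draws, and the procedure does not depend on $p$. Independent repetitions of samplers, and mixtures of them with constant weights, are again samplers.

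**Proposition 5** *Let $F$ be regular and $\eta(F)<\rho<1$. For some $M$ there is a sampler of cost at most $\rho M$ whose output, for every $p\in\Delta$, is exactly $M$ independent draws from $F(p)$.*

**Proof of the Theorem:** Proposition 2 gives $\eta\le1-1/m$. This is necessity and the bound in (i). For fixed $\omega$ and $p\ne q$ in $\Delta^\circ$, the ratio $D(F^\theta_\omega(q)\|F^\theta_\omega(p))/D(q\|p)$ is a smooth function of $\theta\in[0,1]$ which equals one at $\theta=0$. Proposition 2 therefore also gives the lower bound in (ii).

Now let $\eta<1$. For each $\omega$ take the sampler of Proposition 5. By repeating it and discarding any surplus, we obtain $r$ draws from $F_\omega(p)$ out of a random number $L_\omega(r)$ of draws from $p$. Draw the plans for all $\omega$ in advance and put $L(r)=\max_\omega L_\omega(r)$. By the law of large numbers in $L^1$, there are $\rho'<1$ and $C'$ such that $EL(r)\le\rho'r+C'$ for all $r$.

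To produce $n'$ draws from $F^\theta_\omega(p)$, mark each of $n'$ places independently with probability $\theta$, and let $R$ be the number marked. Fill the unmarked places with fresh draws from $p$, and the marked places with draws from $F_\omega(p)$. Together with one individual who plays, this requires
$$N=1+n'-R+L(R)$$
individuals. The distribution of the plan does not depend on $\omega$, and
$$EN\le\big(1-\theta(1-\rho')\big)n'+C'+1 .$$

Regard $n'\mapsto N$ as a Markov chain on the positive integers. Started at 1, it has means bounded by $(C'+1)/(\theta(1-\rho'))$. Its time averaged distributions are therefore tight. Any limit point $w$ is invariant and satisfies the same bound. The argument for (1) gives $E(1/N)\le2\theta$.

We now reverse this chain. Let $N'$ have distribution $w$, and draw a plan for producing $N'$ individuals. Then $N$ also has distribution $w$. In a population of size $n$, draw $N'$ and the plan from their conditional distribution given $N=n$. Arrange the $n-1$ individuals who did not play in random order. Apply to them the procedure for the experience $\omega$ which has occurred, and let its output be the next generation.

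If the current generation is a $(w,p)$-sample, then $N'$ and the plan have their original joint distribution. The inputs are independent draws from $p$, independent also of the strategy played. So the next generation is a $(w,F^\theta_\omega(p))$-sample. This proves (ii), and $\theta=1$ completes (i).

For (iii), let $x$ be a population with $w(s(x))>0$, $x_j>0$ and $x_k=0$. When $p=x/s(x)$, there is positive probability that the population is $x$ and that $j$ is played. The next generation is then a sample from a distribution which gives $k$ probability zero. So $Q_{(j,u)}(x,\cdot)$ cannot create $k$. Q.E.D.

## 5 Stimulus Sampling

This section proves Proposition 5. We first construct, for polynomial maps, a cheap sampler which is almost exact. We then remove its error by mixing it with expensive samplers which are rarely used. Finally, we pass to smooth maps.

We write $\|f\|_l$ for the $C^l(\Delta)$ norm. We use the standard extension theorem for such functions, and the interpolation inequality $\|f\|_l^2\le C\|f\|_0\|f\|_{2l}$.

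We also use Pólya's theorem [20]: a homogeneous polynomial which is strictly positive on $\Delta$ has non-negative coefficients after multiplication by a high power of $s(p)$. Suppose that $F$ is regular and that the $g_k$ are polynomials. Then, for some $n_0$,
$$F_k(p)=\sum_{s(x)=n_0}c_{kx}\binom{n_0}{x}p^x,\qquad c_{kx}\ge0 .$$
Since $\sum_kF_k=1$, we have $\sum_kc_{kx}=1$. So one draw from $F(p)$ can be made from $n_0$ draws from $p$. We call this the *Pólya sampler*.

The first lemma uses a version of the Poisson estimator of [2].

**Lemma 1** *There are a constant $C_0$ and a random plan with $EN<\infty$, depending only on $d$, such that every $f\in C^{d+2}(\Delta)$ has an unbiased estimator based on this plan and bounded by $C_0\|f\|_{d+2}$.*

**Proof:** Extend $f$ to a $2\pi$-periodic function of $p_1,\dots,p_{d-1}$. Then $f=\sum_\nu c_\nu e^{i\nu\cdot p}$, where $\nu\in\mathbb Z^{d-1}\times\{0\}$ and $|c_\nu|\le C\|f\|_{d+2}(1+|\nu|)^{-d-2}$.

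Draw $\nu$ with probability $\pi(\nu)$ proportional to $(1+|\nu|)^{-d-2}$. Let $N$ be Poisson with mean $|\nu|^2+1$, so that $EN<\infty$. If the draws are $j_1,\dots,j_N$, then
$$Z=e\prod_{l\le N}\frac{|\nu|^2+i\nu_{j_l}}{|\nu|^2+1}$$
satisfies $|Z|\le e$ and $E(Z\mid\nu)=e^{i\nu\cdot p}$. Use the real part of $c_\nu Z/\pi(\nu)$. Q.E.D.

**Lemma 2** *Let the distribution $(T_y(p))_y$ have a sampler of cost $c$, and let $\sum_yT_yf_y=0$. Suppose that the $f_y$ have unbiased estimators, bounded by $1/2$, based on a common plan of cost $c'$. Then $(T_y(1+f_y))_y$ has a sampler of cost $2c+c'$.*

**Proof:** Draw $y$ and $y'$ independently from $T$. Estimate $f_y$ and $f_{y'}$ from fresh draws. Output $y$ with probability $(1+\hat f_y-\hat f_{y'})/2$, and $y'$ otherwise. The probability of output $y$ is $\sum_{y'}T_yT_{y'}(1+f_y-f_{y'})=T_y(1+f_y)$. Q.E.D.

For a vector of counts $y$ with $s(y)=M$, put
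$$T_y(p)=\binom My F(p)^y,\qquad v=y/M .$$
A bar over a vector sets its coordinates outside $J$ to zero. A quantity is *negligible* if it is $O(M^{-l})$ for every $l$, uniformly in all states and counts concerned.

**Lemma 3** *Let $F$ be regular with polynomial $g_k$, and let $\eta=\eta(F)<\rho<1$. There is $r'>0$ such that, for large $M$, some sampler of cost at most $\rho M+o(M)$ has an output distribution $K$ with the following properties.*

*(a) $K_y(p)/p^{\bar y}$ is a polynomial of degree $O(M)$ with non-negative coefficients.*

*(b) $K_y/T_y\le1+\text{negligible}$ on $\Delta$.*

*(c) $K_y/T_y=1+\text{negligible}$ wherever $|v-F(p)|\le r'$.*

**Proof:** Put $\lambda=\rho M$. If the number of draws is Poisson with mean $\lambda$, the counts $x$ have probability $\pi_xp^x$, where $\pi_x=e^{-\lambda}\lambda^{s(x)}/\prod_jx_j!$. We seek a stochastic matrix $Q$ for which $\sum_x\pi_xp^xQ(x,y)$ is close to $T_y(p)$. We obtain it from Cauchy's formula, with the contour restricted to a neighbourhood of a saddle point.

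By continuity it suffices to treat $p\in\Delta^\circ$. Constants implied by $O(r)$ do not depend on the radius $r$, and all radii are fixed before $M\to\infty$.

*Step 1: The exponent.* The function
$$\Phi_v(z)=\rho(s(z)-1)-s(\bar v)\log s(z)+\sum_kv_k\log g_k(z/s(z))$$
is holomorphic on a neighbourhood of $\Delta$ in $\mathbb C^d$, and
$$\binom My z^{\bar y}e^{M\Phi_v(z)}=e^{\lambda(s(z)-1)}\,T_y(z/s(z)).\tag{3}$$
Let $\Omega(r)$ be the set of $(z,v)\in[0,\infty)^d\times\Delta$ with $|s(z)-1|\le r$ and $|v-F(z/s(z))|\le r$. For $z>0$ put
$$\|h\|_z^2=\sum_j|h_j|^2/z_j,\qquad B(h)=\sum_j\partial_j\Phi_v(z)\,h_j^2/z_j+\partial^2\Phi_v(z)[h,h].$$

If $v=F(p)$, then up to a constant
$$\Phi_v(z)=\rho s(z)-\sum_j\bar v_j\log z_j-D\big(F(p)\,\|\,F(z/s(z))\big).$$
The divergence lies between $0$ and $\eta D(p\|z/s(z))$. At $z=p$ its gradient therefore vanishes and its Hessian is at most $\eta\|h\|_p^2$. Using (2), we obtain at $z=p$, for real $h$,
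$$\partial_j\Phi_v=\rho-\bar v_j/p_j\ge\rho-\eta,\qquad B(h)\ge(\rho-\eta)\|h\|_p^2 .$$

Given $(z,v)\in\Omega(r)$, compare it with $p=z/s(z)$ and $F(p)$. The derivatives of $\Phi$ differ by $O(r)$, and $|h|^2\le2\|h\|_z^2$. Hence there are $r_0,c>0$ such that $\partial_j\Phi_v\ge c$ and $B(h)\ge c\|h\|_z^2$ on $\Omega(r_0)$.

Now let $\zeta_j=z_je^{it_j}$ and $h=\zeta-z$, so that $\operatorname{Re}h_j=-|h_j|^2/(2z_j)$. Taylor's formula gives
$$\operatorname{Re}\big(\Phi_v(\zeta)-\Phi_v(z)\big)\le-\tfrac12B(\operatorname{Im}h)-\tfrac c2\|\operatorname{Re}h\|_z^2+C|\operatorname{Re}h|^2+C|h|^3 .$$
The last two terms are $O(|h|\,\|h\|_z^2)$. So for some $\tau>0$, and with a smaller $c$,
$$\operatorname{Re}\big(\Phi_v(\zeta)-\Phi_v(z)\big)\le-c\|h\|_z^2\qquad\text{if }(z,v)\in\Omega(r_0),\ |h|\le\tau.\tag{4}$$

*Step 2: Local coefficients.* Let $\chi$ be a smooth function of $|h|$ with values in $[0,1]$, equal to 1 for $|h|\le\tau/2$ and to 0 for $|h|\ge\tau$. For $a\in\mathbb Z^d$, $z>0$ and $(z,v)\in\Omega(r_0)$, define
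$$I(z,a)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}e^{M\Phi_v(\zeta)}\zeta^{-a}\chi\,dt,\qquad A(z,a)=e^{M\Phi_v(z)}z^{-a}.$$
The symmetry $t\mapsto-t$ shows that $I$ is real, and (4) gives $|I|\le A$.

On holomorphic functions of $\zeta$ the operators $z_j\partial_{z_j}$ and $-i\partial_{t_j}$ agree. After an integration by parts, $z_j\partial_{z_j}I$ is therefore the same integral with $(z_j\partial_{z_j}+i\partial_{t_j})\chi$ in place of $\chi$. This factor is $O(z_j)$ and vanishes for $|h|<\tau/2$. By (4) there is $\kappa>0$ such that
$$|\partial I/\partial z_j|\le Ce^{-\kappa M}A(z,a).\tag{5}$$

*Step 3: The saddle point.* Call $(x,y)$ *$r$-admissible* if $x\ge\bar y$ and $(x/\lambda,v)\in\Omega(r)$. Put $a=x-\bar y$, and consider the equations
$$\Psi_j(z):=z_j\,\partial_j\Phi_v(z)=(a_j+1)/M\qquad(j=1,\dots,d).$$
At $z=p\in\Delta$ and $v=F(p)$ we have $\Psi=\rho p-\bar v$, and the Jacobian of $\Psi$ is invertible. Indeed, each row with $p_j=0$ is a positive multiple of $e_j$. The block on the support of $p$ is $\operatorname{diag}(p)$ times the matrix of $B$ restricted to that support, which is positive definite.

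By compactness and the inverse function theorem there is $r_1>0$ with the following property. For large $M$, every $r_1$-admissible pair has a locally unique solution $z^*$, with $(z^*,v)\in\Omega(r_0)$. If the pair is $r$-admissible with $r\le r_1$, then $|z^*-x/\lambda|=O(r+1/M)$. Also, $Mz_j^*$ lies between two positive constant multiples of $b_j=a_j+1$. Define
$$Q(x,y)=\binom My\,I(z^*,a)/\pi_x .$$

We claim that $Q(x,y)>0$ for large $M$. Otherwise take a sequence of counterexamples with $M\to\infty$. We may assume that $(z^*,v)$ converges, and that each $b_j$ is either constant or tends to infinity. The integrand of $I/A$ is $\chi$ times the exponential of
$$\sum_j\big[b_j(e^{it_j}-1)-ia_jt_j\big]+\tfrac M2\,\partial^2\Phi_v(z^*)[h,h]+O(M|h|^3).$$
By (4) its modulus is at most $\exp(-c'\sum_jb_jt_j^2)$ for some $c'>0$.

Where $b_j\to\infty$, substitute $t_j=\sigma_j/\sqrt{b_j}$. The $j$-th bracket then tends to $-\sigma_j^2/2$, and $\sqrt M h_j$ tends to $i\sigma_j$ times a real constant. Where $b_j$ is constant, $\sqrt Mh_j\to0$. By dominated convergence, the rescaled integral tends to a convergent real Gaussian integral times the product of $e^{-b_j}b_j^{a_j}/a_j!$ over the constant coordinates. This limit is positive, which is a contradiction.

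*Step 4: Changing the base point.* There is $r_2>0$ with the following property. Let $z>0$, $(z,v)\in\Omega(r_2)$, $x\in\mathbb Z^d$, $|x/\lambda-z|\le r_2$ and $a=x-\bar y$. Then, for large $M$,
$$I(z,a)=O(e^{-\kappa M/2})A(z,a)+\begin{cases}I(z^*,a)&\text{if }a\ge0,\\0&\text{otherwise.}\end{cases}\tag{6}$$

Suppose first that $a\ge0$. For small $r_2$ the pair is $r_1$-admissible and $|z-z^*|=O(r_2)$. At any point $z'$ of the segment from $z$ to $z^*$,
$$a_j\log(z_j/z'_j)\le a_j|z_j-z_j^*|/z_j^*=O(r_2)M .$$
So $A(z',a)\le e^{O(r_2)M}A(z,a)$. Integrate (5) along the segment, and take $r_2$ small compared with $\kappa$.

Suppose next that $a_j<0$ for some $j$. By (2), $\rho z_j\le\bar v_j+O(r_2)\le\eta z_j+O(r_2)$, so $z_j=O(r_2)$. Move $z_j$ to zero. Along the way $A$ obeys the same bound and tends to zero, so $I$ tends to zero as well. Integrating (5) again proves (6).

*Step 5: The matrix $Q$ reproduces $T$.* There is $C_2\ge1$ such that, for fixed $r\le r_2$ and $|v-F(p)|\le r/C_2$,
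$$\sum_{x\ge\bar y,\ |x/\lambda-p|\le r}\pi_xp^xQ(x,y)=T_y(p)\,(1+\text{negligible}).\tag{7}$$

To see this, take $z=p$. The numbers $I(p,a)/A(p,a)$ are the Fourier coefficients of $H(t)=\chi\,e^{M(\Phi_v(\zeta)-\Phi_v(p))}$, so they sum to $H(0)=1$. Let $\mu$ be an integer point nearest to $M\Psi(p)$. The exponent in $H(t)e^{-i\mu\cdot t}$ has first derivatives $O(M|h|+1)$ and higher derivatives $O(M)$. By (4), the derivatives of order $l$ of this function are $O(M^{l/2})$. Hence the coefficient at $a$ is $O(M^{l/2}|a-\mu|^{-l})$ for every $l$.

With $x=a+\bar y$ we have $a-\mu=x-\lambda p+O(M|v-F(p)|+1)$. If $C_2$ is large, the coefficients with $|x/\lambda-p|>r$ therefore have a negligible sum. Apply (6) to the remaining $O(M^d)$ coefficients. By (3), $T_y(p)I(z^*,a)/A(p,a)=\pi_xp^xQ(x,y)$, and (7) follows.

*Step 6: The rows of $Q$ sum to one.* Fix $r\le r_2/2$ and let $|s(x)/\lambda-1|\le r$. We claim that
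$$\sum_{y:\ (x,y)\ r\text{-admissible}}Q(x,y)=1+\text{negligible}.\tag{8}$$
Take $z_j=(x_j+1)/\lambda$. By Stirling's formula, $G:=e^{\lambda(s(z)-1)}z^{-x}/\pi_x=O(M^{d/2})$. By (3),
$$\binom My A(z,x-\bar y)/\pi_x=G\,T_y(z/s(z)).$$
So by (3) and (6), the sum in (8) differs negligibly from
$$\frac1{(2\pi)^d\,\pi_x}\int e^{\lambda(s(\zeta)-1)}\zeta^{-x}\sum_{y:\ (x/\lambda,v)\in\Omega(r)}T_y(\zeta/s(\zeta))\,\chi\,dt .$$

By (4) we may restrict the integral to $|h|\le M^{-2/5}$, where $\chi=1$. There we have $|F_k(\zeta/s(\zeta))|\le e^{C|h|}F_k(z/s(z))$ for all $k$, because $|\zeta_k|=z_k$ and $g_k>0$. By Hoeffding's inequality, the omitted values of $y$ contribute at most $e^{CM^{3/5}-c'M}$ to the inner sum, for some $c'>0$. We may thus sum over all $y$, and that sum is identically 1.

The remaining integrand, divided by $\pi_x$, has modulus $Ge^{-\lambda\|h\|_z^2/2}$. So we may extend the integral to the whole torus, where Cauchy's formula gives the value 1. This proves (8).

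*Step 7: Large deviations.* For each $r_3>0$ there are $r,c'>0$ such that, for large $M$,
$$\pi_xp^x\le e^{-c'M}T_y(p)\qquad\text{if $(x,y)$ is $r$-admissible and }|x/\lambda-p|\ge r_3 .\tag{9}$$
With $\xi=x/\lambda$ we have the standard bounds
$$\pi_xp^x\le e^{-\lambda D(\xi\|p)},\qquad T_y(p)\ge(M+1)^{-d}e^{-MD(v\|F(p))}.$$
The difference $\Gamma=\rho D(\xi\|p)-D(v\|F(p))$ equals a continuous function of $(\xi,v,p)$ plus $\sum_j(\rho\xi_j-\bar v_j)\log(1/p_j)$. With the convention $0\cdot\infty=0$, it is therefore lower semicontinuous on the compact set where $(\xi,v)\in\Omega(r_1)$, $\rho\xi\ge\bar v$ and $p\in\Delta$.

On $\Omega(0)$ we have $\Gamma\ge(\rho-\eta)|\xi-p|^2/2$. For interior $p$ this follows from the definition of $\eta$. For boundary $p$ it follows by taking limits with $\xi$ fixed. By compactness, $\Gamma\ge(\rho-\eta)r_3^2/4$ when $|\xi-p|\ge r_3$, $\rho\xi\ge\bar v$ and $(\xi,v)\in\Omega(r)$ with $r$ small. This gives (9).

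*Step 8: The sampler.* Choose $r_3\le r_2/2$ so small that $(x/\lambda,v)\in\Omega(r_3)$ and $|x/\lambda-p|\le r_3$ imply $|v-F(p)|\le r_2/C_2$. Choose $r\le r_3$ as in (9).

Draw a Poisson number $N$ with mean $\lambda$. If $|N/\lambda-1|\le r$, observe $N$ draws, with counts $x$, and output an $r$-admissible $y$ with probability proportional to $Q(x,y)$. Otherwise, which is exponentially unlikely, use the Pólya sampler $M$ times. The cost is at most $\rho M+o(M)$, and (a) holds.

By (8), the normalisation is negligible and $Q\le2$ on $r$-admissible pairs. By (9), the terms of $K_y$ with $|x/\lambda-p|\ge r_3$ are negligible relative to $T_y$. If there are any other terms, they are among the positive terms of (7) with radius $r_2$. This proves (b).

Finally, if $r'$ is small and $|v-F(p)|\le r'$, all terms of (7) with radius $C_2r'$ are $r$-admissible. This proves (c). Q.E.D.

**Proof of Proposition 5:** *Polynomial maps.* Apply Lemma 3 with some $\rho_1\in(\eta(F),\rho)$ in place of $\rho$. Fix a small $\varepsilon>0$, and put
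$$\phi_y=1-(1-\varepsilon)K_y/T_y .$$
For large $M$ we have $3\varepsilon/4\le\phi_y\le1$. Moreover, $\phi_y-\varepsilon$ is negligible where $|v-F(p)|\le r'$.

We need bounds on derivatives. Let $z$ be complex, within $1/M$ of $\Delta$, with $s(z)=1$. Let $p'\in\Delta$ be proportional to $(|z_1|,\dots,|z_d|)$. A polynomial $S$ of degree $O(M)$ with non-negative coefficients satisfies $|S(z)|\le CS(p')$. The product $\prod_kg_k^{y_k}$ changes by a bounded factor between $p'$ and $z$. By (a) and (b), $\phi_y$ is bounded at such $z$. Cauchy's estimates give $\|\phi_y\|_l=O(M^l)$.

Consider a *test*, which takes $M$ fresh draws with counts $X$ and passes $y$ if $|v-F(X/M)|\le r'/2$. Let $\psi_y(p)$ be the probability that $y$ passes. By Hoeffding's inequality there is $c>0$ such that, for large $M$,
$$\psi_y(p)\le e^{-cM}\ \text{ if }|v-F(p)|>r',\qquad\sum_yT_y(1-\psi_y)\le e^{-cM}.$$
The argument just given also shows that $\|\psi_y\|_l$ and $\|T_y\|_l$ are $O(M^l)$.

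Let $L=\lceil e^{\sqrt M}\rceil$, and let $\tilde\phi_y(p)=E\phi_y(X'/L)$, where $X'$ counts $L$ draws. Then $|\phi_y-\tilde\phi_y|=O(M/\sqrt L)$ is negligible. Also $\|\tilde\phi_y\|_l=O(M^l)$, since the derivatives of a Bernstein polynomial are bounded by those of the function it approximates. Define
$$W_y=T_y(1-\psi_y)(\tilde\phi_y-3\varepsilon/4),\qquad W=\sum_yW_y,\qquad\beta=e^{-cM/2}.$$

We now construct a second sampler. With $n=(n_0+1)M$ draws we can generate $y$ from $T$ and test it. Let $t(x,y)$ be the probability that $y$ is generated and fails, conditional on the counts $x$ of these draws. At $p=x/n$ these counts have probability at least $(n+1)^{-d}$. Hence $\sum_yt(x,y)\le(n+1)^de^{-cM}\le\beta$.

Having observed $x$, we can therefore propose $y$ with probability $t(x,y)/\beta$. Using $L$ further draws, accept the proposal with probability $\phi_y(X'/L)-3\varepsilon/4$. If nothing is accepted, output a fresh draw from $T$. This sampler has cost $O(L)$, and its output distribution $V$ satisfies
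$$\beta V_y=W_y+(\beta-W)T_y .$$

Define $f_y$ by
$$T_y=(1-\varepsilon)K_y+\beta V_y+(\varepsilon-\beta)\,T_y(1+f_y).\tag{10}$$
Summing over $y$ gives $\sum_yT_yf_y=0$. Substituting the definitions gives
$$(\varepsilon-\beta)f_y=-\tfrac\varepsilon4(1-\psi_y)+R_y,\qquad R_y=\psi_y(\phi_y-\varepsilon)+(1-\psi_y)(\phi_y-\tilde\phi_y)+W .$$
Each term of $R_y$ is negligible on $\Delta$, and $\|R_y\|_l=O(M^{l+d})$. By interpolation, $\|R_y\|_{d+2}$ is negligible.

Estimate $\psi_y$ by the outcome of a test, and $R_y$ by Lemma 1. For large $M$ this gives unbiased estimators of the $f_y$ which are bounded by $1/2$. By Lemma 2, $T_y(1+f_y)$ has a sampler of cost $(2n_0+1)M+O(1)$.

Equation (10) now exhibits $T$ as a mixture of three samplers. Since $\beta L\to0$, its cost is at most $\rho_1M+\varepsilon(2n_0+1)M+o(M)$. This is below $\rho M$ if $\varepsilon$ is small and $M$ is large. Arranging the output in random order gives $M$ independent draws from $F(p)$.

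*Smooth maps.* We measure the distance between regular maps with the same set $J$ by the $C^{d+2}$ distance between their functions $g_k$. Polynomial maps approximate $F$ arbitrarily well. To see this, approximate all $g_k$ except one with $k\notin J$, and determine that one by $\sum_kF_k=1$.

Fix one close polynomial approximation $F^*$. Every regular $G$ in some neighbourhood of $F$ has the form $G_k=F^*_k(1+f_k)$ with $\|f_k\|_{d+2}\le1/(2C_0)$. By Lemmas 1 and 2, one draw from any such $G$ can be made at a cost bounded by a single constant $C_1$.

Next, $\eta$ is upper semicontinuous. For positive numbers,
$$D(ab\|a'b')=b\,D(a\|a')+a\,D(b\|b')+(a-a')(b-b').\tag{11}$$
Let $F^0_k=F_k\alpha_k$, with $\alpha_k\to1$ in $C^1$. Applying (11) to each coordinate gives
$$D(F^0(q)\|F^0(p))\le(1+o(1))\,D(F(q)\|F(p))+o(1)\,|q-p|^2 ,$$
and so $\eta(F^0)\le\eta(F)+o(1)$.

Choose $\rho_1\in(\eta(F),\rho)$ and $\varepsilon\in(0,1)$ with $\varepsilon C_1\le\rho-\rho_1$. Take a polynomial map $F^0$ so close to $F$ that $\eta(F^0)<\rho_1$, and that $G=F^0+(F-F^0)/\varepsilon$ lies in the neighbourhood above. Then $F=(1-\varepsilon)F^0+\varepsilon G$. Produce $M$ draws from $F^0(p)$ at cost at most $\rho_1M$. Replace each of them, independently with probability $\varepsilon$, by a draw from $G(p)$. The total cost is at most $\rho M$. Q.E.D.

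## 6 Asymptotic Analysis

Proposition 1 and part (ii) of the Theorem give an approximation without any restriction on the horizon. Slow down a regular rule with $\eta<1$ by $\theta$. Then, in every game and in every round, the mean squared distance between the population's composition and the learner's mixed strategy is at most $2\theta$. The distributions of play agree exactly.

For Cross' rule, the corner at which the learners settle in Matching Pennies is thus the corner at which the populations become fixed. The same is true beyond linear rules.

**Proposition 6** *Suppose that a regular non-innovative rule has a representation. Against any opponents, almost surely, the learner eventually plays a single strategy, her state converges to it, and the population eventually consists of it alone.*

**Proof:** By (2), playing $j$ multiplies $1-P_j$ by at most $\eta<1$. From any state, the most likely strategy is therefore played forever with probability at least $\prod_{i\ge0}(1-\eta^i(1-1/d))>0$. By Lévy's zero-one law, play is almost surely eventually constant, and $P(n)$ converges to the corresponding vertex.

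The probability that generation $n$ contains two different strategies is at most $m\,E(1-\max_jP_j(n))$, which tends to zero. Since there is no mutation, fixation occurs almost surely. It must be on the strategy which is played. Q.E.D.

The Theorem excludes some familiar rules. If an update has the form $F_k(p)=p_kg_k(p)$ for every $k$, with smooth positive $g_k$, then (2) gives $\eta\ge1$. This covers multiplicative weights, and any experience which leaves the state unchanged. The exclusion is not, however, a matter of continuous time limits.

**Proposition 7** *Let $(F_\omega)$ be any regular rule. For all sufficiently small $\alpha>0$, the rule*
$$\tilde F_{(j,u)}(p)=\alpha F_{(j,u)}(p)+(1-\alpha)(p+e_j)/2$$
*has a representation. In every game its expected motion is $\alpha$ times that of the original rule.*

**Proof:** Applying (11) to the coordinates $p_kg_k$, and smoothness to the others, shows that $\eta<\infty$ for every regular rule. The new rule is regular. By joint convexity its coefficient is at most $\alpha\eta+(1-\alpha)/2$, which is below one for small $\alpha$. The expected value of $e_j$ is $p$, so the added term has no expected effect. Q.E.D.

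In words, enough habit formation makes any regular learner a finite population, and changes only the speed of her continuous time limit. What singles out the replicator dynamics is the Darwinian requirement of Proposition 4.

## 7 Negative Payoffs and Beliefs

Section 6 of [4] extends Cross' rule to payoffs $u<0$. The strategy played loses the fraction $|u|$ of its probability. Under *proportional updating* this is shared among the other strategies in proportion to their probabilities. Under *random updating* it all goes to one of them, drawn with those proportions. The continuous time limit then contains a probability matching term.

**Proposition 8** *Let all payoffs satisfy $0<\delta\le|u|<1$, and let one of them be negative. If $d=2$, both rules have a representation of mean size $1/\delta$. If $d\ge3$, no population model reproduces the play of either rule in all games and from all interior initial states, even if $w$ may have infinite mean.*

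**Proof:** For $d=2$, a negative payoff moves the state to $(1-|u|)p+|u|e_k$, where $k$ is the strategy not played. Use the model of Section 3 with $|u|$ in place of $u$, and let the offspring carry $k$ when $u<0$.

For $d\ge3$, let the payoff always be $u<0$. Let $p=(1-d\varepsilon,\varepsilon,2\varepsilon,\varepsilon,\dots,\varepsilon)$, and obtain $q$ by exchanging the second and third coordinates. The total variation distance between a $(w,p)$-sample and a $(w,q)$-sample is at most $1-E(1-\varepsilon)^N$, which tends to zero with $\varepsilon$. But under either rule, the probability that strategy 2 is played in round 2 tends to $|u|/d$ from $p$ and to $2|u|/d$ from $q$. Q.E.D.

With two strategies, probability matching is therefore the effect of mutation induced by bad outcomes.

Belief based learning can be accommodated if the individuals are memories, and if decisions are taken by a committee of them.

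**Proposition 9** *Let the state $p$ be a distribution over finitely many types. Suppose that each of finitely many observations $\omega$ moves it to $(1-\gamma_\omega)p+\gamma_\omega\nu_\omega$, where $\nu_\omega$ is a distribution over types and $0<\delta<1$, $\delta\le\gamma_\omega\le1$. Suppose that strategies are chosen with smooth, strictly positive probabilities $\sigma(p)$. Then play is reproduced exactly, in every game, by a population of finite mean size in which a randomly drawn committee chooses the strategy.*

**Proof:** Polynomial approximation, Pólya's theorem and Lemmas 1 and 2 give a sampler for $\sigma(p)$ which uses $K\ge1$ draws, with $EK<\infty$. Let $R$ be binomial $(n',\delta)$ and independent of its plan. The chain $n'\mapsto K+n'-R$ has an invariant distribution of mean $EK/\delta$. Reverse it as in the proof of the Theorem.

The $K$ members of the committee choose the strategy and die. Then $R$ individuals are born, and each survivor is displaced by a newborn with probability $(\gamma_\omega-\delta)/(1-\delta)$. Newborns have types drawn independently from $\nu_\omega$. The choice is independent of the new size, of $R$ and of the survivors' types. The arguments for Propositions 3 and 1 now apply. Q.E.D.

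This covers logit choice from geometrically discounted averages of past reinforcements. Examples are stochastic fictitious play with discounting, and experience weighted attraction learning [6] with decay and a constant experience weight.

## 8 Issues for Further Research

For nonlinear rules we have found the order of the smallest population, but not its exact size. The bound $1/(1-\eta)$ is attained by Cross' rule. We do not know which other rules attain it.

Our notion of representation requires one size distribution for all states. If the size could depend on the state, or if only behaviour had to be reproduced, more rules might qualify. Propositions 3 and 8 give restrictions under the behavioural requirement, but we have no characterisation for it.

Finally, Propositions 4 and 5 describe two extremes: reproduction which ignores strategies, and reproduction which may depend on the whole population. It would be useful to know which learning rules arise when each offspring's strategy can depend only on a bounded number of individuals, as in models of imitation.
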